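# Turning Inexact Solves into a Fixed Preconditioner, with Lanczos Rates for Symmetric Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study inner-outer methods for the real symmetric eigenvalue problem in which systems with $M=A-\sigma I$ are solved to a fixed relative residual $\tau$ by an arbitrary, possibly nonlinear, solver. We show that, in exact arithmetic, such a solver can be made to act as one fixed linear preconditioner. If $6\tau\le\eta\le1/4$, any $k$ adaptively chosen right hand sides $b$ can be answered by $M^{-1}Fb$ for a single symmetric $F$ with $\|F-I\|\le\eta$. This takes at most $(1+11\tau^2/\eta^2)k$ solves and $O(k)$ stored vectors. The overhead has optimal order among procedures that combine the solver's outputs linearly.

As a consequence, one matrix-independent tolerance gives Lanczos convergence. If the initial residual is small relative to the gap, it can be reduced by a factor $\varepsilon$, for any simple eigenpair, at the worst-case cost of exact shift-invert Lanczos on a spectrum whose gaps are changed by relative amounts at most $3\eta$. This holds up to a factor $O(\log\log\varepsilon^{-1})$, which is absent from the leading term of Chebyshev-type bounds. For an eigenvalue adjacent to the shift, given spectral bounds and a lower bound $c$ on the initial overlap, a randomised method attains the order of the global Lanczos bounds. Deterministic methods that see $A$ only through the solver cannot do so: their worst-case inner work is at least of order $\log^2c^{-1}$.

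**AMS subject classification:** Primary 65F15, Secondary 65F08, 65F10

**Keywords:** Inexact solves, inner-outer iteration, variable preconditioning, shift-invert Lanczos, Rayleigh quotient iteration

## 1 Introduction

This paper concerns the number of inexact solves needed for the eigenvalue problem

$$Av=\lambda v, \tag{1}$$

where $A$ is a large real symmetric matrix. We fix a shift $\sigma$ that is not an eigenvalue and put $M=A-\sigma I$. We suppose that an inner iteration is available which, given $b$, returns $y$ with

$$\|b-My\|\le\tau\|b\|. \tag{2}$$

With exact solves one would apply the Lanczos method to $M^{-1}$. We ask whether its speed can be retained with a tolerance $\tau$ that is independent of the matrix, the eigenvalue gaps, the starting vector and the final accuracy.

Berns-Müller, Graham and Spence [2] analysed inexact inverse iteration as a first step towards understanding such methods. Their paper contains two theories. The first assumes only (2), and describes the outer convergence. The second assumes a fixed linear preconditioner, and counts Krylov steps by polynomial approximation. Our main result shows that the first setting can be converted into a setting of the second kind at almost no cost in solves.

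The obstacle is the accumulation of errors. If $k$ orthonormal right hand sides are solved to tolerance $\tau$, the results are exact for an operator $M^{-1}(I+E)$. However, $E$ need not be symmetric, and its norm can reach $\tau\sqrt k$. Perturbations of this kind underlie the theory of flexible and inexact Krylov methods [7, 16, 18, 21], and variable preconditioning can slow conjugate gradients to the rate of steepest descent [12]. The closest result we know is that of Güttel and Nyman [9], who remove the growth with $k$ from Elman's one-step bound for flexible GMRES. Their admissible tolerance depends on the field of values, and they suggest multistep bounds as future work.

For eigenvalue problems, the relaxation theory of shift-invert Arnoldi [5, 19] asks for early solves about as accurate as the final answer. The residual Arnoldi method [15] works in practice with modest tolerances. Jia and Li [11] analyse one step of it, and remark that an analysis including all accumulated perturbations appears out of reach. Garber et al. [6] use solves of constant accuracy with a shift tuned to the gap, and their count contains a squared logarithm for the initial phase. The accelerated noisy power method [1] keeps the Chebyshev rate when the errors are small relative to the gap times the smaller of the overlap and the final accuracy.

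Our results are as follows. In Section 2 we construct a procedure that turns any solver satisfying (2) into a fixed operator $M^{-1}F$, where $F$ is symmetric and $\|F-I\|\le\eta$, however many times it is applied. For $6\tau\le\eta\le1/4$ it makes $1+O(\tau^2/\eta^2)$ solves per application on average. We also show that procedures combining the solver's outputs linearly need an overhead of this order.

In Section 3 we deduce a local bound for any simple eigenvalue and any spectrum. The symmetry of $F$ is essential here, because it means that inexactness changes each eigenvalue gap by a small *relative* amount. Acceleration therefore survives for arbitrarily small gaps, and so does the benefit of isolated eigenvalues. The price is a doubly logarithmic number of restarts.

In Section 4 we treat poor starting vectors, for an eigenvalue adjacent to the shift. Given bounds on the spectrum and on the overlap, a randomised method with $\tau=1/24$ attains the order of the Kaniel–Paige [17] and Kuczyński–Woźniakowski [14] bounds. We prove that randomisation is necessary when $A$ is accessed only through the solver.

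All results assume exact arithmetic, and the storage is of the same order as for Lanczos with full reorthogonalisation. The upper bounds concern the methods constructed here. We make no claim for unmodified residual Arnoldi or Jacobi–Davidson.

## 2 Inexact Solves as a Preconditioner

### 2.1 Preliminaries

In this section $M$ may be any nonsingular real $n\times n$ matrix. Norms are Euclidean, and $X\preceq Y$ means that $Y-X$ is positive semidefinite.

A *$\tau$-solver* is any procedure satisfying (2). It may be nonlinear or random, and it may depend on everything that has happened before. With each call we also form $My$. Except in §2.3 and §4.2 we assume

$$0<6\tau\le\eta\le\tfrac14 . \tag{3}$$

Any tolerance below one can be reduced to this case by a fixed number of calls, since $j$ steps of iterative refinement give a $\tau^j$-solver.

An outer method issues *requests* $b_1,b_2,\dots$, each of which may depend on the earlier answers. We wish to answer all of them with one operator $M^{-1}F$. The matrix $F$ will be determined gradually.

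We keep a subspace $\mathcal Q$ on which $F$ has been decided, and symmetric matrices $C$ and $D$ with

$$(1-\eta)I\preceq C-\eta D\preceq C+\eta D\preceq(1+\eta)I,\qquad D\mathcal Q=\{0\}. \tag{4}$$

We also store $M^{-1}Cq$ for $q$ in a basis of $\mathcal Q$. The matrices between $C-\eta D$ and $C+\eta D$ are the remaining candidates for $F$, so $D$ measures the freedom left for absorbing future errors. The description of symmetric extensions of bounded norm by a matrix interval is due to Krein [13]; see also [3].

Let $q\perp\mathcal Q$ be a unit vector with $d:=q^TDq>0$. To *extend along $q$* we set $\mathcal Q_+=\mathcal Q+\operatorname{span}\{q\}$ and call the solver once, with right hand side $Cq$. We split the error in its output $\tilde y$ as

$$M\tilde y-Cq=e+C(a+\beta q),\qquad a\in\mathcal Q,\quad\beta\in\mathbb R,\quad e\perp\mathcal Q_+ . \tag{5}$$

The splitting exists and is unique because $C$ is positive definite. We then put

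$$y=\frac{\tilde y-M^{-1}Ca}{1+\beta},\qquad f=\frac{e}{\eta(1+\beta)},$$

$$C_+=C+\frac{\eta}{d}\big(f(Dq)^T+(Dq)f^T\big),\qquad D_+=D-\frac1d\big((Dq)(Dq)^T+ff^T\big). \tag{6}$$

The vector $M^{-1}Ca$ is available from the stored data.

Repeated errors in one direction use up the freedom in that direction. Algorithm 1 watches for this, and settles $F$ in any such direction while some freedom remains.

**Algorithm 1: Inexact Solves as a Fixed Preconditioner**

Given a subspace $\mathcal Q$ on which $M^{-1}$ is known (possibly $\{0\}$). Set $C=I$ and let $D$ be the orthogonal projector onto $\mathcal Q^\perp$. For each request $b$:

1. If $b\notin\mathcal Q$, extend along the normalised component of $b$ orthogonal to $\mathcal Q$.
2. While the restriction of $D$ to $\mathcal Q^\perp$ has an eigenvalue less than $1/2$, extend along a corresponding unit eigenvector.
3. Return $M^{-1}Cb$.

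### 2.2 Theory for a General Solver

We begin with the effect of one extension.

**Lemma 2.1** *Assume (3), (4) and $d>0$. Then the extension is well defined and the following hold.*

*(a) $\|f\|^2\le\varphi:=2\tau^2/\eta^2\le1/18$.*

*(b) $C_+=C$ on $\mathcal Q$, $\;C_+q=My$, and $D_+\mathcal Q_+=\{0\}$.*

*(c) $C_+-\eta D_+\succeq C-\eta D$ and $C_++\eta D_+\preceq C+\eta D$.*

**Proof:** By (4), $\|C-I\|\le\eta$. Write $\tilde e$ for the left hand side of (5), and put $z=a+\beta q$. Then $\|\tilde e\|\le\tau(1+\eta)$ and $z^T\tilde e=z^TCz\ge(1-\eta)\|z\|^2$. Hence

$$|\beta|\le\|z\|\le\tau\,\frac{1+\eta}{1-\eta}\le\frac5{72},$$

so $1+\beta\neq0$. Since $e\perp z$, the Cauchy–Schwarz inequality gives

$$\|\tilde e\|\ge\sqrt{\|e\|^2+\|z\|^2}-\eta\|z\|\ge\sqrt{1-\eta^2}\,\|e\|.$$

Thus $\|e\|^2\le\tau^2(1+\eta)/(1-\eta)\le\frac53\tau^2$. Part (a) follows because $\frac53(\frac{72}{67})^2<2$.

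From (5) we have $My=Cq+\eta f$. Part (b) now follows from (6), since $f\perp\mathcal Q_+$ and $Dq\perp\mathcal Q$. Part (c) follows from the identities

$$\begin{aligned}
C_+-\eta D_+&=C-\eta D+\frac\eta d\,(Dq+f)(Dq+f)^T,\\
C_++\eta D_+&=C+\eta D-\frac\eta d\,(Dq-f)(Dq-f)^T. \qquad\square
\end{aligned}$$

These identities are symmetric rank-one quasi-Newton updates of the two ends of the interval. A single update of this type is used to tune a preconditioner in [4]. We can now prove the main result.

**Theorem 2.1** *Assume (3), and run Algorithm 1 with any $\tau$-solver on any adaptively chosen requests $b_1,b_2,\dots$. Then there is a symmetric matrix $F$, depending on the run, such that the answers satisfy*

$$y_j=M^{-1}Fb_j\quad\text{for all }j,\qquad\|F-I\|\le\eta . \tag{7}$$

*The matrix $F$ is the identity on the initial subspace. For every $k$, the first $k$ requests use at most $\omega k$ calls of the solver, where*

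$$\omega:=1+11\,\tau^2/\eta^2<1.31 .$$

**Proof:** We show by induction that, after every extension, (4) holds and

$$D|_{\mathcal Q^\perp}\text{ has no eigenvalue below }\tfrac13\text{ and at most one below }\tfrac12 , \tag{8}$$

counting multiplicity. Both statements hold initially. Consider an extension along $q$, for which $d\ge1/3$ by (8), and put $D'=D-(Dq)(Dq)^T/d$.

We claim that $D'\succeq\frac12I$ on $\mathcal Q_+^\perp$. In step (1) we have $D\succeq\frac12I$ on $\mathcal Q^\perp$, by the initialisation or by the preceding step (2). So for $u\perp\mathcal Q_+$,

$$u^TD'u=\min_{t\in\mathbb R}\,(u+tq)^TD(u+tq)\ge\tfrac12\|u\|^2 .$$

In step (2), $q$ is an eigenvector for the only eigenvalue below $1/2$, and $D'=D$ on $\mathcal Q_+^\perp$. This proves the claim.

Now $D_+=D'-ff^T/d$ is a rank-one modification of $D'$ of norm at most $3\varphi\le1/6$. Hence (8) is preserved. In particular $D_+\succeq0$, and Lemma 2.1 shows that (4) is preserved.

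Each extension increases $\dim\mathcal Q$, so there are at most $n$ of them. Let $F$ be the last value of $C$. By Lemma 2.1(b), $Cb$ never changes once $b$ belongs to $\mathcal Q$, and $M^{-1}Cb$ is then known. This proves (7) and the statement about the initial subspace.

To count the calls, let $\Phi=\dim\mathcal Q^\perp-\operatorname{tr}D$. Initially $\Phi=0$. By (4), $0\preceq D\preceq I$ and $D\mathcal Q=\{0\}$, so $\Phi\ge0$ throughout. An extension changes $\Phi$ by

$$-1+\frac{\|Dq\|^2+\|f\|^2}{d}.$$

In step (1) we have $\|Dq\|^2\le d$ and $d\ge1/2$, so the change is at most $2\varphi$. In step (2) we have $\|Dq\|=d\in[\frac13,\frac12]$. The function $d+\varphi/d$ increases on this interval, so the change is at most $-\frac12+2\varphi\le-\frac7{18}$.

During $k$ requests there are at most $k$ extensions in step (1). The number in step (2) is therefore at most $\frac{18}7\cdot2\varphi k\le11\tau^2k/\eta^2$. $\square$

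The ranges of $C-I$ and $D-I$ lie in the span of $\mathcal Q$ and the vectors $f$. If the initial subspace has bounded dimension, $k$ requests therefore need $O(k)$ stored vectors. Each call involves $O(nk+k^3)$ further operations, including one small symmetric eigenproblem.

Theorem 2.1 is not restricted to eigenvalue problems. For example, GMRES for a matrix $B$, right preconditioned by Algorithm 1, is exact GMRES for $BM^{-1}F$. Note that it is $F$ which is symmetric, and not in general $M^{-1}F$.

### 2.3 A Lower Bound for the Overhead

The extra calls in step (2) cannot be avoided, even if the symmetry of $F$ is given up.

**Theorem 2.2** *Let $\tau,\eta\in(0,1)$ and*

$$\ell=1+\left\lfloor\frac{\eta^2}{(1-\eta^2)\tau^2}\right\rfloor .$$

*Consider a procedure whose answers are linear combinations of the solver's outputs, and which guarantees (7) for some $F$, not necessarily symmetric. If $n$ is large enough in terms of $k$, there are $k$ requests and a $\tau$-solver for which it makes at least $k+\lfloor k/\ell\rfloor$ calls.*

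**Proof:** Let $\mathcal W$ be the span of the vectors $w=My$ produced by the solver so far. Call a unit vector *fresh* if it is orthogonal to $\mathcal W$, to all earlier right hand sides, and to all fresh vectors chosen before. We may suppose that at most $2k$ calls are made, so fresh vectors exist when $n$ is large.

Every request will be a fresh vector $q$. Its answer requires $Fq\in\mathcal W$ with $q^TFq>0$, so at least one call is needed. We divide the requests into batches of $\ell$ and show that each full batch needs an additional call.

At the start of a batch choose a fresh $h$ and put $z=h$. We maintain $z\perp\mathcal W$ and $z^Th=1$. If the first call after the request $q_j$ has right hand side $b$, the solver returns $y$ with

$$My=w=b\pm\tau\|b\|h,$$

where the sign is chosen so that $|z^Tw|\ge\tau\|b\|$. If a second call is made for the same request, the batch has its additional call, and the solver is exact for the rest of the batch.

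Otherwise $q_j^Tw=q_j^Tb$ must be nonzero. We then replace $z$ by $z+\alpha_jq_j$, where $\alpha_j=-z^Tw/q_j^Tw$. This keeps both properties of $z$, and $|\alpha_j|\ge\tau$.

Suppose the batch ends without an additional call, and put $q=z-h=\sum_j\alpha_jq_j$. Then $Fq\in\mathcal W$, so

$$\|q\|^2=z^Tq=z^T(I-F)q\le\eta\,\|q\|\sqrt{1+\|q\|^2}.$$

Thus $\ell\tau^2\le\|q\|^2\le\eta^2/(1-\eta^2)$, contrary to the definition of $\ell$. $\square$

Under (3) we have $\ell\le1.1\,\eta^2/\tau^2$. The least possible long-run overhead for such procedures therefore lies between $0.9\,\tau^2/\eta^2$ and $11\,\tau^2/\eta^2$ calls per request.

## 3 The Number of Solves for an Eigenpair

We return to $M=A-\sigma I$ with $A$ symmetric. Let $(\lambda_1,v_1)$ be any simple eigenpair, with $\|v_1\|=1$. It need not be extreme, or the nearest to $\sigma$. Put

$$S=M^{-1},\qquad\mu_j=\frac1{\lambda_j-\sigma},\qquad g_j=\mu_j-\mu_1\quad(j\ge2),\qquad g=\min_{j\ge2}|g_j| .$$

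Let $\mathcal P_m$ be the set of polynomials of degree at most $m$ with $p(0)=1$. For $0\le\xi<1$, define $m_\xi(\delta)$ to be the least $m$ such that

$$\min_{p\in\mathcal P_m}\max_{j\ge2}|p(\tilde g_j)|\le\delta\quad\text{for all real }\tilde g_j\text{ with }|\tilde g_j-g_j|\le\xi|g_j| . \tag{9}$$

The number $m_0(\delta)$ is the benchmark set by exact shift-invert Lanczos. It is the number of exact solves after which, for the worst starting vector, the Krylov space contains a vector whose error tangent is smaller by the factor $\delta$. (For sharpness of the polynomial bound see [8, §3.1].) The number $m_\xi(\delta)$ is the same count for the worst spectrum whose gaps differ from the true ones by relative amounts at most $\xi$. Note that the polynomial in (9) may depend on the $\tilde g_j$.

### 3.1 Eigenvalue Bounds

Let $\mathcal X$ be either $\mathbb R^n$, or $x^\perp$ for a unit vector $x$ such that $Sx$ is known. Let $\Pi$ be the orthogonal projector onto $\mathcal X$. We consider systems

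$$Hu=b,\qquad H=\Pi(S-tI)|_{\mathcal X},\qquad b\in\mathcal X, \tag{10}$$

where $H$ is nonsingular, with eigenvalues $h_j$.

Start Algorithm 1 with $\mathcal Q=\mathcal X^\perp$. Then $F$ is symmetric and is the identity on $\mathcal X^\perp$, so it leaves $\mathcal X$ invariant. One request $z\in\mathcal X$ provides $y=SFz$ and $My=Fz$, and hence $HFz$. We apply GMRES to $HFz=b$ with zero initial guess, and put $u=Fz$. We call this the *Krylov solve* for (10). Each step costs one request, and both $u$ and $Su$ are combinations of vectors already computed.

**Lemma 3.1** *After $m$ steps of the Krylov solve there are real numbers $\tilde h_j$ with $1-\eta\le\tilde h_j/h_j\le1+\eta$ such that*

$$\|b-Hu\|\le\tfrac43\,\|b\|\min_{p\in\mathcal P_m}\max_j|p(\tilde h_j)| .$$

**Proof:** Let $F$ be given by Theorem 2.1 for these $m$ requests, and restrict it to $\mathcal X$. Then $HF=F^{-1/2}GF^{1/2}$, where $G=F^{1/2}HF^{1/2}$ is symmetric. By Ostrowski's theorem [10, Theorem 4.5.9], each ordered eigenvalue $\tilde h_j$ of $G$ equals the corresponding eigenvalue of $H$ times a number between the extreme eigenvalues of $F$. For every $p\in\mathcal P_m$, the GMRES residual is at most

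$$\|p(HF)b\|\le\Big(\frac{1+\eta}{1-\eta}\Big)^{1/2}\|p(G)\|\,\|b\|,$$

and the first factor is at most $\sqrt{5/3}<4/3$. $\square$

### 3.2 Inexact Rayleigh Quotient Iteration

For a unit vector $x$ write $\rho=x^TSx$ and $r=Sx-\rho x$. We use Rayleigh quotient iteration for $S$ in its Newton, or simplified Jacobi–Davidson, form [20, 22]. The starting vector may be taken as $x^{(0)}=My/\|My\|$ for an approximate eigenvector $y$, so that $Sx^{(0)}$ is known.

Given $\varepsilon\in(0,1)$, put $\varepsilon_0=1$ and $\varepsilon_{i+1}=\max\{\varepsilon,\varepsilon_i^3/2\}$. Then $\varepsilon_N=\varepsilon$ for

$$N=\big\lceil\log_3(1+2\log_2\varepsilon^{-1})\big\rceil .$$

For example, $N=5$ when $\varepsilon=10^{-16}$.

**Algorithm 2: Rayleigh Quotient Iteration with a Fixed Inner Tolerance**

Given a unit vector $x^{(0)}$ and $Sx^{(0)}$. For $i=0,\dots,N-1$:

1. Compute $\rho^{(i)}$ and $r^{(i)}$, and put $\delta_i=\varepsilon_{i+1}/(2\varepsilon_i)$.
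2. With $\mathcal X=(x^{(i)})^\perp$ and $t=\rho^{(i)}$, run the Krylov solve for $Hu=-r^{(i)}$ until $\|r^{(i)}+Hu\|\le\delta_i\|r^{(i)}\|$.
3. Put $x^{(i+1)}=(x^{(i)}+u)/\|x^{(i)}+u\|$, and form $Sx^{(i+1)}$ by linearity.

Every call of the inner solver uses the same shift $\sigma$ and the same tolerance $\tau$. The next lemma describes one outer step.

**Lemma 3.2** *Suppose that*

$$|\rho-\mu_1|\le g/2,\qquad\|r\|\le\eta g/2 . \tag{11}$$

*Then the eigenvalues of $H=\Pi(S-\rho I)|_{x^\perp}$ can be numbered so that $|h_j-g_j|\le\eta|g_j|$ for $j\ge2$. If $u\perp x$ and $\|r+Hu\|\le\delta\|r\|$ with $\delta\le1/2$, then $x_+=(x+u)/\|x+u\|$ satisfies*

$$|\rho_+-\mu_1|\le g/2,\qquad\|r_+\|\le\delta\|r\|+4\|r\|^3/g^2 .$$

**Proof:** We have $S-\rho I=(0\oplus H)+rx^T+xr^T$, and $\|rx^T+xr^T\|=\|r\|$. By Weyl's inequality, the eigenvalues of $0\oplus H$ can be paired with the numbers $\mu_j-\rho$ so that the differences are at most $\|r\|$. For $j\ge2$ we have $|\mu_j-\rho|\ge g/2>\|r\|$, so $0$ is paired with $\mu_1-\rho$. Hence

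$$|\rho-\mu_1|\le\|r\|,\qquad|h_j-g_j|\le2\|r\|\le\eta g .$$

In particular $\|H^{-1}\|\le4/(3g)$, and so $\|u\|\le2\|r\|/g\le1/4$.

Next,

$$(S-\rho I)(x+u)=r+Hu+(r^Tu)\,x. \tag{12}$$

Since $\|x+u\|\ge1$, this gives $|\rho_+-\rho|\le\|(S-\rho I)x_+\|\le\|r\|$. Therefore $|\rho_+-\mu_1|\le2\|r\|\le g/2$.

Finally, subtract $(r^Tu)(x+u)$ from both sides of (12). As the Rayleigh quotient minimises the residual, we obtain $\|r_+\|\le\|r+Hu\|+\|r\|\,\|u\|^2$, which is the stated bound. $\square$

**Theorem 3.1** *Let $A$ be real symmetric and let $\lambda_1$ be any simple eigenvalue. Assume (3), and let $x^{(0)}$ satisfy (11). Then, with any $\tau$-solver, Algorithm 2 gives*

$$\|r^{(N)}\|\le\varepsilon\|r^{(0)}\|,\qquad\sin\angle(x^{(N)},v_1)\le\eta\varepsilon .$$

*(a) The number of calls is at most*

$$\omega\sum_{i=0}^{N-1}m_{3\eta}\Big(\frac{\varepsilon_{i+1}}{3\varepsilon_i}\Big)\le\omega N\,m_{3\eta}(\varepsilon/3).$$

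*(b) If $m_{3\eta}(\delta)\le a_0+a_1\log\delta^{-1}$ for all $\delta\in(0,1)$, the number of calls is at most*

$$\omega\,\big\{a_1\log\varepsilon^{-1}+N(a_0+a_1\log3)\big\}.$$

**Proof:** Suppose that $x^{(i)}$ satisfies (11) and $\|r^{(i)}\|\le\varepsilon_i\|r^{(0)}\|$. By Lemma 3.2 and $\varepsilon_i^3\le2\varepsilon_{i+1}$,

$$\|r^{(i+1)}\|\le\big(\tfrac12\varepsilon_{i+1}+\eta^2\varepsilon_i^3\big)\|r^{(0)}\|\le\varepsilon_{i+1}\|r^{(0)}\|,$$

and (11) holds again. This proves the residual bound by induction. Since $|\mu_j-\rho^{(N)}|\ge g/2$ for $j\ge2$, the sine of the error angle is at most $2\|r^{(N)}\|/g\le\eta\varepsilon$.

In each Krylov solve, Lemmas 3.1 and 3.2 give $(1-\eta)^2\le\tilde h_j/g_j\le(1+\eta)^2$. Hence $|\tilde h_j-g_j|\le3\eta|g_j|$. After $m_{3\eta}(\varepsilon_{i+1}/(3\varepsilon_i))$ steps the relative residual is therefore at most $\frac49\varepsilon_{i+1}/\varepsilon_i\le\delta_i$, so the solve has stopped by then.

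Theorem 2.1 converts this count of requests into the count of calls in (a). Part (b) follows because the sum of the terms $\log(\varepsilon_i/\varepsilon_{i+1})$ telescopes, as in [2, Theorem 3.2(b)]. $\square$

The following examples use the standard Chebyshev bounds [8, §3.1]. In both we write $\kappa=\max_j|g_j|/g$ and $\chi=(1+3\eta)/(1-3\eta)$.

**Example 3.1 (Extreme and interior eigenvalues)** If all the $g_j$ have the same sign, then

$$m_{3\eta}(\delta)\le1+\tfrac12\sqrt{\chi\kappa}\,\log(2/\delta). \tag{13}$$

The coefficient of $\log\varepsilon^{-1}$ in Theorem 3.1(b) is then $\omega\sqrt\chi$ times the classical coefficient $\frac12\sqrt\kappa$. For $\tau=10^{-3}$ and $\eta=0.02$ this factor is below $1.1$, however small the gap.

For gaps of both signs we have $m_{3\eta}(\delta)\le2+\chi\kappa\log(2/\delta)$, and the factor is $\omega\chi$. In either case, if $\tau\le1/216$, the choice $\eta=\tau^{2/3}$ makes the factor $1+O(\tau^{2/3})$, uniformly in $A$.

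**Example 3.2 (Isolated eigenvalues)** Suppose that, after removing $J$ of the $g_j$, the rest have one sign and their moduli have ratio at most $\kappa_J$. Place a root at each of the $J$ perturbed exceptional gaps, and use a Chebyshev polynomial for the others. Each linear factor has modulus at most $1+\chi\kappa$ on the perturbed gaps, so

$$m_{3\eta}(\delta)\le J+1+\tfrac12\sqrt{\chi\kappa_J}\,\big\{J\log(1+\chi\kappa)+\log(2/\delta)\big\}.$$

Thus the leading term in Theorem 3.1(b) depends only on $\kappa_J$, as it does with exact solves. Algorithm 2 needs no knowledge of $J$ or of the gaps.

## 4 Poor Starting Vectors

The one-step bound of [2, Lemma 2.1] requires the overlap $|v_1^Tx|$ to exceed $\tau$. Otherwise a single inexact solve may remove the wanted component. We now allow the overlap to be arbitrarily small.

Let $\mu_1$ be the largest eigenvalue of $S$, with unit eigenvector $v_1$. If $A$ has eigenvalues above $\sigma$, then $\lambda_1$ is the first of them. The first eigenvalue below $\sigma$ is treated by a change of sign.

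### 4.1 A Randomised Method

We take $\tau=1/24$ and $\eta=1/4$. We assume that an interval $[\alpha,\beta]$ containing the spectrum of $S$ is known, and put $\Lambda=\beta-\alpha>0$.

Algorithm 3 lowers an upper bound $t$ towards $\mu_1$, in the manner of the shift search in [6]. A component that is missing from an approximate solution must appear in its residual. The next right hand side is therefore a random combination of the two.

**Algorithm 3: Randomised Initial Phase**

Given a unit vector $x$, a number $c\in(0,1]$, and $\varepsilon,\zeta\in(0,1)$. Set $t=\beta+\Lambda$ and $s=2\Lambda$. Repeat the following pass:

1. Set $b=x$ and $K=\lceil\log_2(2^{14}s/(c\,\zeta\varepsilon\Lambda))\rceil$.
2. Repeat $K$ times:
   - Run the Krylov solve with $\mathcal X=\mathbb R^n$ for $(S-tI)u=-b$, until $e=b-(tI-S)u$ satisfies $\|e\|\le1/32$.
   - Draw $\psi$ uniformly from $[0,2\pi)$, independently of the past. Replace $b$ by the normalisation of $32\,e\cos\psi+(u/\|u\|)\sin\psi$.
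3. Let $u_*$ be the longest of the $K$ vectors $u$, and set $s=2/\|u_*\|$. If $s\le\varepsilon\Lambda$, return $w=u_*/\|u_*\|$ and $Sw$. Otherwise replace $t$ by $t-s/128$.

Write $\nu=t-\mu_1$. We call a pass *good* if $\nu\|u_*\|>1/32$.

**Lemma 4.1** *Suppose $|v_1^Tx|\ge c$. Conditionally on the past, a pass that begins with $\nu>0$ fails to be good with probability at most $2^{-K}c^{-1/2}$.*

**Proof:** Consider a repetition in which $\nu\|u\|\le1/32$, and put

$$R^2=(32\,v_1^Te)^2+(v_1^Tu/\|u\|)^2 .$$

Since $v_1^Tb=v_1^Te+\nu\,v_1^Tu$, we have $|v_1^Tb|\le\sqrt2R/32$.

Before normalisation, the new vector is almost surely nonzero and has norm at most $\sqrt2$. Its $v_1$ component is $R\cos(\psi-\psi_0)$, where $\psi_0$ is fixed before $\psi$ is drawn. Hence the new right hand side $b_+$ satisfies

$$|v_1^Tb_+|\ge16\,|\cos(\psi-\psi_0)|\,|v_1^Tb| .$$

The inequality $\sin\theta\ge2\theta/\pi$ on $[0,\pi/2]$ gives $\mathbb E|\cos\psi|^{-1/2}\le2$. So the conditional expectation of $|v_1^Tb_+|^{-1/2}$ is at most $\frac12|v_1^Tb|^{-1/2}$.

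Let $\mathcal E_k$ be the event that $\nu\|u\|\le1/32$ in each of the first $k$ repetitions, and let $b_k$ be the vector they produce. By induction,

$$\mathbb E\big[\mathbf 1_{\mathcal E_k}|v_1^Tb_k|^{-1/2}\big]\le2^{-k}c^{-1/2}.$$

The result follows because $|v_1^Tb_K|\le1$. $\square$

**Theorem 4.1** *Let the spectrum of $S$ lie in a known interval of length $\Lambda$, and let $|v_1^Tx|\ge c$ for a known $c>0$. For any $\frac1{24}$-solver, each of the following holds with probability at least $1-\zeta$. The implied constants are absolute.*

*(a) (No gap) Algorithm 3 returns a unit vector $w$ with $\|Sw-\mu_1w\|\le\varepsilon\Lambda$ after*

$$O\Big(\varepsilon^{-1/2}\log\frac2{c\,\zeta}\Big)\ \text{calls.}$$

*(b) (Known gap) Suppose $\mu_1$ is simple and $g\ge\gamma\Lambda$ for a known $\gamma>0$. Then Algorithm 3 with accuracy $\gamma/8$, followed by Algorithm 2, returns a vector whose angle with $v_1$ has sine at most $\varepsilon$ after*

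$$O\Big(\gamma^{-1/2}\log\frac2{c\,\zeta\varepsilon}\Big)\ \text{calls.}$$

**Proof:** We claim that, if all earlier passes were good, a pass begins with

$$s/128\le\nu\le s,\qquad s>\varepsilon\Lambda. \tag{14}$$

This holds at first, since $\Lambda\le\nu\le2\Lambda$. In a pass with $\nu>0$ every $u$ has $\|u\|\le2/\nu$. So if the pass is good, the new value $s_+$ satisfies $\nu\le s_+\le64\nu$. If the algorithm continues, then $s_+>\varepsilon\Lambda$, and $\nu_+=\nu-s_+/128$ satisfies

$$s_+/128\le\nu_+\le\tfrac{127}{128}\nu\le s_+ .$$

This proves (14). It also shows that the values of $\nu$ in these passes decrease geometrically and are bounded below by $\nu_*=\varepsilon\Lambda/128$. In particular there are finitely many such passes, and $\sum\nu_*/\nu\le128$ along every run.

By Lemma 4.1 and (14), each of these passes fails with conditional probability at most

$$2^{-14}\zeta\varepsilon\Lambda/s\le\zeta\nu_*/(128\nu).$$

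Summing up to the first failure shows that all passes are good with probability at least $1-\zeta$. In that event the algorithm stops with $t>\mu_1$, and

$$\|(\mu_1I-S)w\|\le\|(tI-S)w\|\le2/\|u_*\|\le\varepsilon\Lambda .$$

The eigenvalues of $tI-S$ lie in $[\nu,2\Lambda]$. By Lemma 3.1, the Chebyshev bound and Theorem 2.1, each Krylov solve takes $O(\sqrt{\Lambda/\nu})$ calls. Also $s/(\varepsilon\Lambda)\le\nu/\nu_*$ by (14), which bounds $K$. The total number of calls is therefore at most a constant times

$$\sqrt{\frac\Lambda{\nu_*}}\;\sum_{\text{passes}}\sqrt{\frac{\nu_*}{\nu}}\Big(\log\frac2{c\,\zeta}+\log\frac\nu{\nu_*}\Big).$$

The geometric decrease of $\nu$ makes the sum $O(\log(2/(c\zeta)))$. This proves (a).

For (b), the output of Algorithm 3 has $\|Sw-\mu_1w\|\le g/8$, so it satisfies (11) with $\eta=1/4$. Now apply Theorem 3.1(b) and (13), with $\kappa\le1/\gamma$, $\chi=7$ and $N=O(\log(2/\varepsilon))$. $\square$

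For fixed $\zeta$, part (b) has the order of the Kaniel–Paige bound for exact solves. A uniformly random starting vector has overlap of order $n^{-1/2}$ with constant probability. Part (a) then gives the order $\varepsilon^{-1/2}\log n$ proved for exact Lanczos in [14]. We have not tried to optimise the constants in Algorithm 3.

### 4.2 A Lower Bound for Deterministic Methods

Consider a deterministic method that is given a unit vector $x$ and learns about $A$ only through the solver. At its $k$th call it chooses any right hand side and any tolerance $\tau_k\in(0,\frac12]$, and it receives $y$ and $My$. It has no other products with $A$.

We define its *inner work* to be $\sum_k\log\tau_k^{-1}$. This models the total number of inner iterations for a linearly convergent solver.

**Theorem 4.2** *Let $0<c<1/4$, $\;\Omega=\frac19\log^2\frac1{4c}$, and $n\ge5\Omega+2$. Consider the matrices $A$ for which $S$ has one simple eigenvalue in $[\frac{11}2,8]$, all other eigenvalues in $[1,5]$, and $|v_1^Tx|\ge c$. For every method as above there is such a matrix, and a solver meeting all requested tolerances, for which the method either uses inner work greater than $\Omega$ or returns a vector at an angle of at least $\pi/4$ from $\operatorname{span}\{v_1\}$.*

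**Proof:** We first construct the solver's answers, then bound what they reveal, and finally choose the matrix. Here a unit vector is *fresh* if it is orthogonal to $x$ and to every vector that has occurred so far. We follow the method until it stops or is about to exceed the work $\Omega$. There are at most $\Omega/\log2$ calls and each will introduce at most three dimensions, so $n$ is large enough for all the fresh vectors used below.

*The answers.* We build orthonormal vectors $w_j$, with span $\mathcal W$, and orthonormal vectors $h_j$. Put $V=\sum_jh_jw_j^T$ and $T=V+V^T$. Every answer will have $My\in\mathcal W$ and $y=(3I+T)My$.

Consider a call with right hand side $b$ and tolerance $\tau$. If $b\in\mathcal W$, take $My=b$. Otherwise write $b=b_0+\beta q$, where $b_0\in\mathcal W$ and $q\perp\mathcal W$ is a unit vector. Choose fresh vectors $e$ and $h$ in turn, and put

$$a=\sqrt{1-\tau^2},\qquad w=aq+\tau e.$$

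Add the pair $(w,h)$ to the lists, and take $My=b_0+\beta aw$. The tolerance is met because

$$q-aw=\tau w',\qquad w':=\tau q-ae,\qquad\|w'\|=1 .$$

Later pairs are orthogonal to the present $\mathcal W$, so they do not change $T$ on it. At all times $\|V\|\le1$, $V^Tx=0$, and $V^TV$ is the identity on $\mathcal W$.

*A determinant bound.* For $z\in(0,1)$ start with $r(z)=x$. When a pair is added, put $\phi(z)=q^Tr(z)$ and

$$r_+(z)=r(z)-a\phi(z)(w-zh)=r(z)-\phi(z)q+\phi(z)(\tau w'+azh).$$

By induction, $r(z)\perp\mathcal W$ and $r(z)-x\in(I-zV)\mathcal W$. Since $r(z)-\phi(z)q$ is orthogonal to $q$, $e$ and $h$,

$$r_+(z)^Tr_+(z')=r(z)^Tr(z')-a^2(1-zz')\,\phi(z)\phi(z'). \tag{15}$$

Let $\ell=\lceil\sqrt\Omega\,\rceil$ and $z_i=\frac14+\frac i{4\ell}$ for $i=1,\dots,\ell$. Define the Pick matrix $\Gamma$ by

$$\Gamma_{ij}=\frac{r(z_i)^Tr(z_j)}{1-z_iz_j}.$$

Writing $\phi$ for the vector with entries $\phi(z_i)$, equation (15) says that $\Gamma_+=\Gamma-a^2\phi\phi^T$. Expanding $(1-z_iz_j)^{-1}$ as a geometric series shows that $\Gamma$ dominates the Gram matrix of the $r(z_i)$, and hence that $\Gamma\succeq\phi\phi^T$. So if $\Gamma$ is positive definite, then so is $\Gamma_+$, and

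$$\det\Gamma_+=(1-a^2\phi^T\Gamma^{-1}\phi)\det\Gamma\ge\tau^2\det\Gamma .$$

Initially $\Gamma$ is positive definite, and Cauchy's determinant formula gives $\det\Gamma\ge\prod_i\prod_{j\ne i}|z_i-z_j|$. For each $i$,

$$\prod_{j\ne i}|z_i-z_j|=\frac{(i-1)!\,(\ell-i)!}{(4\ell)^{\ell-1}}\ge\frac{(\ell-1)!}{(8\ell)^{\ell-1}}\ge\exp(-4(\ell-1)),$$

where we used $\ell!/\ell^\ell\ge\exp(1-\ell)$. At the end, therefore, $\det\Gamma\ge\exp(-2\Omega-4\ell(\ell-1))$. By Hadamard's inequality, some $z=z_i$ satisfies

$$\frac{\|r(z)\|^2}{1-z^2}\ge(\det\Gamma)^{1/\ell}\ge\exp(-6\sqrt\Omega)=(4c)^2 . \tag{16}$$

*The matrix.* Fix this $z\in(\frac14,\frac12]$. For $y\in\mathcal W$,

$$\|r(z)-(I-zV)y\|\ge\sqrt{\|r(z)\|^2+\|y\|^2}-z\|y\|\ge\sqrt{1-z^2}\,\|r(z)\| .$$

By (16), the distance from $x$ to $(I-zV)\mathcal W$ is thus at least $4c(1-z^2)$. Put $\theta=z+1/z\in[\frac52,\frac{17}4]$. For $y\in\mathcal W$ the properties of $V$ give

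$$x-z(\theta I-T)y=(I-zV^T)\big(x-(I-zV)y\big).$$

Hence the distance from $x$ to $(\theta I-T)\mathcal W$ is at least $4c(1-z)(1-z^2)\ge3c/2$.

Let $u$ be the normalised component of $x$ orthogonal to $(\theta I-T)\mathcal W$, and let $f$ be fresh. The vectors $v_\pm=(u\pm f)/\sqrt2$ are orthonormal and satisfy $v_\pm^Tx\ge c$. The vectors $d_\pm=(\theta I-T)v_\pm$ are orthogonal to $\mathcal W$, and $d_\pm^Tv_\pm\ge\theta-2>0$. Define

$$S_\pm=3I+T+\frac{d_\pm d_\pm^T}{d_\pm^Tv_\pm},\qquad A_\pm=\sigma I+S_\pm^{-1}.$$

Then $S_\pm v_\pm=(3+\theta)v_\pm$. Since $\|T\|\le2$, interlacing places the other eigenvalues of $S_\pm$ in $[1,5]$. So both matrices belong to the stated class.

Both $S_+$ and $S_-$ agree with $3I+T$ on $\mathcal W$, and hence with every answer given. If the method was about to exceed the work $\Omega$, it does so for both matrices. If it stopped, it returns the same vector for both, and this vector cannot make an angle less than $\pi/4$ with two orthogonal lines. $\square$

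On this class of matrices, Theorem 4.1(b) uses inner work $O(\log c^{-1})$ for any fixed accuracy and failure probability. The squared logarithm is therefore a cost of determinism in this model, and no choice of variable tolerances removes it.
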